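\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\def\b{\mathbf b}
\def\f{\mathbf f}
\def\g{\mathbf g}
\def\u{\mathbf u}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\F{\mathbf F}
\def\G{\mathbf G}
\def\I{\mathbf I}
\def\M{\mathbf M}
\def\0{\mathbf 0}
\newcommand\Lb{\mathbf L}
\newcommand\Pb{\mathbf P}
\newcommand\Rb{\mathbf R}
\newcommand\Sb{\mathbf S}
\newcommand\Ec{\mathcal E}
\newcommand\Fc{\mathcal F}
\newcommand\Ss{\mathcal S}
\newcommand\Uc{\mathcal U}
\newcommand\Rbb{\mathbb R}
\newcommand\eff{\mathrm{eff}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the limits of greedy heuristics for\\$D$-efficient saturated subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $T$ vectors are selected one at a time from a finite set spanning $\Rbb^m$, and that the $m$ of them with the largest volume are kept. We study the $D$-efficiency that can be guaranteed by deterministic greedy rules, which may rank the candidates in any way that depends only on the vectors selected so far. For $T=m$, we show that the Galil-Kiefer and the Kumar-Yildirim methods are exactly optimal in the worst case. For larger $T$, the best guarantee jumps at each multiple of $m$. If $k \geq 1$ and $\delta>0$ are fixed, $m$ is large and $km \leq T \leq (k+1-\delta)m$, it lies between two negative powers of the $(k-1)$ times iterated logarithm of $m$. A sufficiently small constant efficiency requires, and is achieved with, $(1+o(1))\,m\log^* m$ selections. The lower bounds apply to deterministic exchange and vertex-direction algorithms with a greedy initiation, whatever their step lengths and deletion rules.
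\end{abstract}

\section{Introduction}

Let $\Fc$ be a finite set of ``regressors'' that spans $\Rbb^m$, $m \geq 2$. For $\Ss \subseteq \Fc$, let $\F(\Ss)$ be the matrix with rows $\f'$, $\f \in \Ss$, and put
\begin{equation*}
\M(\Ss)=\sum_{\f \in \Ss}\f\f', \qquad \phi(\Ss)={\det}^{1/m}(\M(\Ss)).
\end{equation*}
A subset with $m$ elements is called saturated. Its $D$-efficiency is $\eff(\Ss)=\phi(\Ss)/\phi(\Ss^*)$, where $\Ss^*$ is a saturated subset with the largest value of $\phi$. Efficient saturated subsets are used to start algorithms for optimal designs and for minimum-volume enclosing ellipsoids.
\bigskip

Harman and Rosa \cite{HR} formulated a general greedy scheme for constructing such subsets. They proved that the Galil-Kiefer method (GKM, \cite{GK}) has efficiency at least $1/m$, and that their version of the Kumar-Yildirim method (KYM, \cite{KY}) has efficiency at least $\pi/(2m^2)$. They also suggested continuing the scheme beyond $m$ selections, and left its many possible specifications for further research. How much can be gained by a better selection step, or by more steps?
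\bigskip

Computational hardness does not explain the value $1/m$, because efficiency $1/e-o(1)$ is attainable in polynomial time \cite{Nikolov}. Greedy steps also reach a constant efficiency if there are enough of them. The best published bound that we know is $O(m\log\log m)$ steps; see Chapter 3 of \cite{Todd} for vertex-direction methods and Proposition 3 of \cite{OK} for an exchange method. The negative results that we know concern individual algorithms. For instance, \cite{CM} and \cite{DEFM} give bad inputs for the GKM, the latter after a preliminary rounding of $\Fc$. Such examples leave open the possibility that another selection step achieves a constant efficiency in $O(m)$ steps, or even in $m$ steps.
\bigskip

We exclude this possibility for all deterministic rules that rank the candidates using only the regressors already selected. Let $\Ec(m,T)$ be the best efficiency that such a rule can guarantee with $T$ selections. Put $L_0(x)=x$ and $L_k(x)=\max\{1,\ln L_{k-1}(x)\}$, and let $\log^* x$ be the least $k$ with $L_k(x)=1$. Our main result is the right-hand inequality in
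\begin{equation}\label{eq:stairs}
\frac{1}{120\,L_{k-1}(m)} \leq \Ec(m,T) \leq \frac{1}{L_{k-1}(m)^{c}}, \qquad km \leq T \leq (k+1-\delta)m.
\end{equation}
It holds for each fixed $k \geq 1$ and $\delta \in (0,1]$, some $c=c(k,\delta)>0$, and all large $m$. Thus $1.99m$ selections still lose a power of $m$, whereas $2m$ selections lose only a logarithm, and a similar jump occurs at $3m$, $4m$, and so on. We also show that about $m\log^* m$ selections are needed for a constant efficiency, and we determine $\Ec(m,m)$ exactly. The left-hand inequality in \eqref{eq:stairs} is the easier one; it follows by restarting the GKM.

\section{Greedy rules for saturated subsets}\label{sec:rules}

A \emph{greedy rule} assigns a linear order on $\Rbb^m$ to each finite sequence of vectors. Typically, the order is given by a score function, with ties broken lexicographically. We assume neither continuity nor computability of the score.
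\smallskip

\noindent\textbf{Scheme of a greedy rule with $T \geq m$ selections}\\
1. For $t=1,\ldots,T$, let $\f_t$ be the largest element of $\Fc\setminus\{\f_1,\ldots,\f_{t-1}\}$ in the order assigned to $(\f_1,\ldots,\f_{t-1})$; stop early if $\Fc$ is exhausted\\
2. Output the best saturated subset of the selected regressors
\bigskip

The number $\Ec(m,T)$ is the supremum over all rules of the infimum over all $\Fc$ of the efficiency of the output. It is non-decreasing in $T$. Step 1 is the adaptive priority model of Borodin, Nielsen and Rackoff \cite{BNR}, but here the decision to keep a regressor can be postponed to the end.
\bigskip

In the GKM, the score of $\f$ is its distance from the span of the earlier selections. In the KYM it is $|\f'\b_t|$, where $\b_t \neq \0$ is orthogonal to that span; this is a greedy rule once the random numbers defining $\b_t$ are fixed. The regularized heuristic and the $A$-optimality version of the GKM in \cite{HR} are greedy rules as well. Note that one selection also suffices to maximize a score over the whole of $\Fc$, because the rule can compare the new regressor with those it already has.

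\subsection{A game against an adversary}

As is usual for priority algorithms \cite{BNR,DI}, we obtain bad inputs from a game. An adversary offers non-empty subsets $\Uc_1 \supseteq \Uc_2 \supseteq \cdots \supseteq \Uc_{T+1}$ of the unit ball. In round $t \leq T$ a player chooses any $\x_t \in \Uc_t$, and the set $\Uc_{t+1}$ may depend on $\x_1,\ldots,\x_t$. At the end, the adversary exhibits ``witnesses'' $\g_1,\ldots,\g_d \in \Uc_{T+1}$, where $d \leq m$.

\begin{lemma}\label{lGame}
Fix a strategy of the adversary, a greedy rule and $\eta>0$. There are a play of the game and a spanning set $\Fc$ with at most $T+2m$ elements such that the selections of the rule from $\Fc$ satisfy $\|\f_t-\x_t\| \leq \eta$, and each witness is within $\eta$ of an element of $\Fc$.
\end{lemma}

\begin{proof}
Take a lattice so fine that each ball of radius $\eta$ contains more than $T$ lattice points, including $m$ independent ones. Let $\Lambda_t$ be the finite set of lattice points within $\eta$ of some point of $\Uc_t$. In round $t$, let $\f_t$ be the largest element of $\Lambda_t\setminus\{\f_1,\ldots,\f_{t-1}\}$ in the current order of the rule, and play a point $\x_t \in \Uc_t$ within $\eta$ of $\f_t$. Let $\Fc$ consist of $\f_1,\ldots,\f_T$, a lattice point within $\eta$ of each witness, and $m$ independent points of $\Lambda_{T+1}$. The sets $\Lambda_t$ decrease, so $\Fc\setminus\{\f_1,\ldots,\f_{t-1}\} \subseteq \Lambda_t$. By induction, the rule selects $\f_1,\ldots,\f_T$ from $\Fc$.
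\end{proof}

\subsection{The Galil-Kiefer and Kumar-Yildirim methods}

Let $h_m$ be the largest determinant of an $m \times m$ matrix with entries $\pm 1$. We have $m! \leq h_m^2 \leq m^m$, by averaging over random signs and by Hadamard's inequality. The upper bound is attained when a Hadamard matrix of order $m$ exists.

\begin{theorem}\label{tExact}
The GKM, and the KYM with any admissible directions, have efficiency at least $h_m^{-2/m} \geq 1/m$. Moreover, $\Ec(m,m)=h_m^{-2/m}$, and for each integer $r \geq 1$
\begin{equation*}
\Ec(m,m+r) \leq \frac{(r+1)^{r+1}}{r^r}\,h_m^{-2/m} \leq \frac{e^2(r+1)}{m}.
\end{equation*}
\end{theorem}

\begin{proof}
In both methods, $\f_t$ maximizes $|\f'\b_t|$ over $\Fc$ for some $\b_t \neq \0$ orthogonal to $\f_1,\ldots,\f_{t-1}$. For the GKM, take for $\b_t$ the component of $\f_t$ orthogonal to these vectors. Rescale so that $\f_t'\b_t=1$, and let $\mathbf B=(\b_1,\ldots,\b_m)$. For the output $\Ss$, the matrix $\F(\Ss)\mathbf B$ is triangular with unit diagonal. The entries of $\F(\Ss^*)\mathbf B$ lie in $[-1,1]$, so its determinant has modulus at most $h_m$, by multilinearity. Hence $\eff(\Ss) \geq h_m^{-2/m}$.

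For the converse, fix $\sigma \in (0,1)$ and put $\beta_i^2=(1-\sigma)\sigma^{i-1}$. In round $t \leq m$, the adversary has orthonormal vectors $\u_1,\ldots,\u_{t-1}$. It offers all $\x$ such that $|\u_i'\x| \leq \beta_i$ for $i<t$ and the component of $\x$ orthogonal to these vectors has squared norm at most $\sigma^{t-1}$. It then chooses $\u_t$ so that $\x_t$ lies in the span of $\u_1,\ldots,\u_t$. After round $m$ it offers the box $|\u_i'\x| \leq \beta_i$, $i \leq m$. The sets decrease because $\beta_t^2+\sigma^t=\sigma^{t-1}$.

Use the coordinates $\u_i'\x/\beta_i$. The witnesses are $m$ vertices of the box with determinant $h_m$. The coordinates of $\x_t$ have modulus at most $(1-\sigma)^{-1/2}$ and vanish for $i>t$. So any $m$ of the vectors $\x_1,\ldots,\x_{m+r}$, in their original order, form a matrix whose $(p,i)$ entry is zero for $i>p+r$.

For $r=0$, the squared determinant of this matrix is at most $(1-\sigma)^{-m}$. For $r \geq 1$, multiply its $(p,i)$ entry by $q^{p-i}$, where $q^2=r/(r+1)$. The determinant does not change, and each row now has squared norm at most
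\begin{equation*}
\frac{q^{-2r}}{(1-\sigma)(1-q^2)}=\frac{(r+1)^{r+1}}{(1-\sigma)\,r^r}.
\end{equation*}
Apply Hadamard's inequality and Lemma \ref{lGame}, and let first $\eta \to 0$ and then $\sigma \to 0$. The first limit is uniform over all plays, since in the original coordinates the witnesses have the fixed volume $h_m\prod_i\beta_i>0$.
\end{proof}

The first part of the proof is the familiar argument for elimination with partial pivoting (cf.\ \cite{BH} and Corollary 1 of \cite{OK}). The adversary is an adaptive form of the graded Hadamard example in \cite{DEFM}. Its bound becomes trivial when $r$ is a large enough fraction of $m$, and Section \ref{sec:lower} needs a different construction.

\subsection{The restarted Galil-Kiefer method}

Given a non-singular saturated subset $\Ss$, we can change the coordinates so that $\Ss$ becomes the standard basis, and run the GKM again. We call this a restart from $\Ss$. Its analysis combines the Dvoretzky-Rogers argument \cite{DR} with the observation of \cite{DEFM} that the loss of the GKM is logarithmic in the spread of the successive distances.

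\begin{theorem}\label{tRestart}
If $\eff(\Ss)=1/E$, the restart from $\Ss$ has efficiency $1/\tilde E$, where $\tilde E \leq 15\ln(6E)$. Consequently, $\Ec(m,km) \geq 1/(120\,L_{k-1}(m))$ for all $k \geq 1$.
\end{theorem}

\begin{proof}
Work in the new coordinates. Let $\u_m,\ldots,\u_1$ be the orthonormal Gram-Schmidt directions of the selections, numbered backwards. The squared distance attained when $j$ dimensions remain is $\rho_j=\max_{\f \in \Fc}\sum_{i \leq j}(\u_i'\f)^2$. Put $a_j=\u_j'\M(\Ss^*)\u_j$ and $y_j=1+(a_1+\cdots+a_j)/m$, with $y_0=1$. Then $\prod_j\rho_j=(E/\tilde E)^m$, and $\prod_j a_j \geq E^m$ by Hadamard's inequality.

Averaging over $\Ss$ gives $\rho_j \geq j/m$, and averaging over $\Ss^*$ gives $\rho_j \geq y_j-1$. Hence $\rho_j \geq jy_j/(2m)$, and $m! \geq (m/e)^m$ yields $(\prod_j y_j)^{1/m} \leq 2eE/\tilde E$. Also, $a_j/(my_j) \leq \ln(y_j/y_{j-1})$. By the inequality of arithmetic and geometric means,
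\begin{equation*}
\frac{\tilde E}{2e^2} \leq \frac1m\sum_{j=1}^m (m-j+1)\frac{a_j}{my_j} \leq \frac1m\sum_{j=1}^m\ln y_j \leq \ln(2eE).
\end{equation*}
This proves the first claim. The second follows by induction from Theorem \ref{tExact}, since $15\ln(720x) \leq 120\max\{1,\ln x\}$ for $x \geq 1$.
\end{proof}

\section{A lower bound for all greedy rules}\label{sec:lower}

We first describe the idea. As in Theorem \ref{tExact}, the adversary keeps shrinking the unexplored subspace, so that the player spends one selection on discovering each direction. The difficulty is that the same selection can also have large components in directions discovered earlier. In this way, a rule might carry out many restarts at once.
\bigskip

To prevent this, the adversary groups the discovered directions into windows of several sizes, and offers a separate tier of vectors for each size. Only vectors of the matching tier are long on a window. If the player takes many of them, the window is merged into a larger one, on which these vectors are short. Otherwise, the window is detached and the whole game starts again inside it. The player cannot afford to pay for all tiers, so most directions end in detached windows. The new game has less room for shrinking, which accounts for one logarithm per level.

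\subsection{The strategy of the adversary}

Fix $k \geq 1$ and $\delta \in (0,1]$, and put
\begin{equation*}
\epsilon=\frac{\delta}{5(k+1)^2}, \qquad J=\lceil\epsilon^{-2}\rceil.
\end{equation*}
Suppose that integers $B_1,\ldots,B_{k+1}$ and $N_\ell=B_\ell^{J+1}$ satisfy
\begin{equation}\label{eq:par}
B_{k+1} \geq (34J)^{24}, \qquad B_\ell \geq 2^{48N_{\ell+1}} \;\;(\ell \leq k), \qquad N_1 \leq m.
\end{equation}
When the level $\ell$ is understood, we write $B=B_\ell$, $N=N_\ell$ and $\lambda=24\ln N$. We will use the following consequences of \eqref{eq:par}, the second of which follows from $\ln B \leq 12B^{1/12}$:
\begin{equation}\label{eq:crude}
B^{1/8} \geq 4/\epsilon, \qquad 2J\lambda \leq B^{1/6}, \qquad \max\{\lambda N,\,128eN^2/\epsilon\} \leq 2^N.
\end{equation}

\noindent\textbf{Cells.} The adversary maintains a growing tree of cells. A cell of level $\ell \leq k+1$ consists of a Euclidean space $X$ of dimension $\nu \geq N_\ell$, a set $K \subseteq X$, and a linear map $\iota:X \to \Rbb^m$. Initially there is only the root, of level $1$, with $X=K=\Rbb^m$ and $\iota$ the identity.

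Put $b=\lceil\nu/N\rceil \leq 2\nu/N$. The current state of a cell is an orthogonal decomposition
\begin{equation*}
X=V_1\oplus\cdots\oplus V_i\oplus W
\end{equation*}
with ``blocks'' $V_l$ of dimension $b$, together with disjoint ``windows'' $A_1,\ldots,A_J \subseteq \{1,\ldots,i\}$. Note that $i \leq N$. A new cell has $i=0$ and empty windows. We write $\y_l$ and $\y_W$ for the components of $\y \in X$.

For $j=1,\ldots,J$, put $\tau_j=B^{-j/2}/N$, and let $Q_j$ be the set of $\y \in X$ such that
\begin{align*}
\|\y_l\|^2 &\leq \tau_j2^{-l} \quad \text{for } l \in A_1\cup\cdots\cup A_j,\\
\y_l&=\0 \quad \text{for the other } l \leq i,\\
\|\y_W\|^2 &\leq \tau_j2^{-i}.
\end{align*}
A cell is active while $\dim W \geq b$. The adversary offers the union of $\{\0\}$ and the sets $\iota(K\cap Q_j)$, over all active cells and all $j$.
\bigskip

\noindent\textbf{Moves.} If the player chooses $\0$, nothing happens. Otherwise, the adversary fixes one representation $\x_t=\iota(\y)$ with $\y \in K\cap Q_j$ in an active cell, and records $\y$ as a \emph{move of tier $j$} in that cell. After every $b$-th move in a cell, it updates that cell as follows.
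\smallskip

\noindent\textbf{Update of a cell}\\
1. Choose a $b$-dimensional $V_{i+1} \subseteq W$ that contains the $W$-components of the last $b$ moves in the cell. Replace $W$ by the orthogonal complement of $V_{i+1}$ in $W$, add $i+1$ to $A_1$, and increase $i$.\\
2. For $j=1,\ldots,J$ in turn, \emph{inspect} $A_j$ if it has $B^j$ elements. That is, count the moves of tier $j$ in the cell since the previous inspection of $A_j$ (or since the cell was created).
\begin{itemize}
\item If there are at least $\epsilon bB^j$ of them, transfer the content of $A_j$ to $A_{j+1}$, or discard it if $j=J$.
\item Otherwise, create a child cell from $A_j$, or discard its content if $\ell=k+1$.
\end{itemize}
In both cases, $A_j$ becomes empty.
\bigskip

Between updates, $|A_j|$ is a multiple of $B^{j-1}$ smaller than $B^j$. Therefore
\begin{equation}\label{eq:counter}
|A_1\cup\cdots\cup A_j| \leq B^j-1.
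\end{equation}
Moreover, $A_1,\ldots,A_{j-1}$ are empty whenever $A_j$ is inspected.
\bigskip

\noindent\textbf{Children.} Let a child be created from $A=A_j$. Put $V_A=\bigoplus_{l \in A}V_l$, and define $\Sb:X \to V_A$ by $\Sb\y=\sum_{l \in A}2^{l/2}\y_l$. The space $\tilde X$ of the child is the orthogonal complement in $V_A$ of the vectors $\Sb\y$, where $\y$ runs over the moves counted at this inspection. Its dimension satisfies
\begin{equation}\label{eq:childdim}
\tilde\nu \geq (1-\epsilon)bB^j \geq bB^j/2 \geq N_{\ell+1}.
\end{equation}
With $\alpha^2=B^{j/2}/(\lambda N)$, define $\Pb:X \to \tilde X$ and $\Rb:\tilde X \to X$ by
\begin{equation*}
\Pb\y=\alpha^{-1}\,\mathrm{proj}_{\tilde X}(\Sb\y), \qquad \Rb\z=\alpha\sum_{l \in A}2^{-l/2}\z_l,
\end{equation*}
where $\mathrm{proj}$ is the orthogonal projection and $\z_l$ is the component of $\z$ in the block $V_l$ of the parent. The child has level $\ell+1$, the map $\tilde\iota=\iota\Rb$, and the set
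\begin{equation*}
\tilde K=\{\z \in \tilde X:\ \Rb\z \in K,\ \|\z_l\|^2 \leq \lambda B^{-j} \text{ for all } l \in A\}.
\end{equation*}
The product $\Pb\Rb$ is the identity if both maps belong to the same child. It is zero if they belong to different children of one cell, since these use disjoint sets of blocks.

\subsection{Properties of the strategy}

\begin{lemma}\label{lNested}
The offered sets decrease and lie in the unit ball.
\end{lemma}

\begin{proof}
The first set is a ball of squared radius $\tau_1 \leq 1$. In an update, the union $A_1\cup\cdots\cup A_j$ gains at most the index $i+1$. The new bounds on the squared norms in $V_{i+1}$ and in the new $W$ are both $\tau_j2^{-i-1}$, and their sum is the old bound for $W$. So each $Q_j$ decreases.

If a child is created from $A=A_j$, then $A$ is contained in the old $A_1\cup\cdots\cup A_j\cup\{i+1\}$. For $\z \in \tilde K$ and $l \in A$ we have $\|(\Rb\z)_l\|^2 \leq \alpha^2\lambda B^{-j}2^{-l}=\tau_j2^{-l}$. Thus $\Rb\tilde K$ lies in the old $K\cap Q_j$, and the child offers nothing new.
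\end{proof}

The next two lemmas refer to the tree at the end of the play. They show that the children of a cell inherit nearly one dimension per move, and that the moves are short on the children.

\begin{lemma}\label{lCount}
If $t$ moves were made in a cell of level $\ell \leq k$, the dimensions of its children sum to at least $t-3\epsilon\nu$.
\end{lemma}

\begin{proof}
Moves are made only in active cells, so $t \leq \nu$. The cell has $\lfloor t/b\rfloor$ blocks. By \eqref{eq:counter}, the blocks that have left the windows have total dimension at least $t-bB^J \geq t-2\nu/B \geq t-\epsilon\nu$.

A discarded block has passed $J$ inspections, each with at least $\epsilon b$ counted moves per block. No move is counted twice, so the discarded blocks have total dimension at most $t/(\epsilon J) \leq \epsilon\nu$. The other blocks that have left the windows were used for children. By \eqref{eq:childdim}, at most $\epsilon\nu$ further dimensions are lost in forming these.
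\end{proof}

\begin{lemma}\label{lShort}
Consider a cell, and let $\Pb$ run over the maps of its children. Then $\sum_{\Pb}\|\Pb\y\|^2 \leq 4^N\|\y\|^2$ for all $\y \in X$. If $\y$ is a move in this cell, then $\sum_{\Pb}\|\Pb\y\|^2 \leq B^{-1/3}$.
\end{lemma}

\begin{proof}
For a child created from $A$ we have
\begin{equation}\label{eq:P}
\|\Pb\y\|^2 \leq \alpha^{-2}\sum_{l \in A}2^l\|\y_l\|^2.
\end{equation}
The sets $A$ are disjoint and $\alpha^{-2}2^l \leq \lambda N2^N \leq 4^N$, which gives the first claim.

Let $\y$ be a move of tier $h$, made when the cell had $i$ blocks. Its $W$-component lies in $V_{i+1}$ if that block is ever formed, and is orthogonal to all blocks otherwise. Hence $2^l\|\y_l\|^2 \leq 2\tau_h$ for all $l$. Moreover, $\y_l \neq \0$ only if $l$ belongs to one of the sets
\begin{equation}\label{eq:support}
A_1\cup\{i+1\},\ A_2,\ \ldots,\ A_h,
\end{equation}
taken at the time of the move. By \eqref{eq:counter}, there are at most $B^h$ such indices. The elements of each set in \eqref{eq:support} are never separated, so at most $J$ children use any of them. Consider such a child, created at an inspection of $A_j$.

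If $j \neq h$, then \eqref{eq:P} gives
\begin{equation*}
\|\Pb\y\|^2 \leq 2\alpha^{-2}\tau_hB^{\min\{j,h\}}=2\lambda B^{-|j-h|/2} \leq 2\lambda B^{-1/2}.
\end{equation*}
Let $j=h$. The first inspection of $A_h$ after the move leaves $A_1,\ldots,A_h$ empty, and no index ever returns to these windows. So the child was created at this very inspection. Then $\y$ is one of the counted moves, and $\Pb\y=\0$ by the definition of $\tilde X$.

The sum is therefore at most $2J\lambda B^{-1/2} \leq B^{-1/3}$, by \eqref{eq:crude}.
\end{proof}

The set $K$ of a cell carries the constraints of all its ancestors. We now check that they leave enough room for the witnesses.

\begin{lemma}\label{lGauss}
In any cell, a centred Gaussian vector in $X$ with covariance $\preceq \I/\nu$ belongs to $K$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
We show by induction that at level $\ell$ the probability of failure is at most $\sum_{a<\ell}1/N_a$, which is less than $1/4$. This is trivial for the root. Let $\z$ be a centred Gaussian vector with covariance $\preceq \I/\tilde\nu$ in a child created from $A=A_j$. By \eqref{eq:childdim} and $\nu \leq Nb$, the covariance of $\Rb\z$ is at most
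\begin{equation*}
\frac{\alpha^2}{2\tilde\nu}\,\I \preceq \frac{B^{-j/2}}{\lambda Nb}\,\I \preceq \frac1\nu\,\I.
\end{equation*}
So the induction hypothesis applies to the event $\Rb\z \in K$.

For $l \in A$, the variable $\tilde\nu\|\z_l\|^2$ is stochastically dominated by $\chi^2_b$. Since $\mathrm E\exp(\chi^2_b/4)=2^{b/2}$,
\begin{equation*}
P[\|\z_l\|^2>\lambda B^{-j}] \leq P[\chi^2_b>12b\ln N] \leq \sqrt2\,N^{-3}.
\end{equation*}
There are at most $N$ indices $l$, so these constraints add at most $1/N$ to the probability of failure.
\end{proof}

Call a cell \emph{neglected} if the number $t$ of moves made in it during the whole play satisfies $\nu-t \geq \epsilon\nu$. Such a cell is still active, because $\dim W \geq \nu-t \geq \epsilon\nu \geq b$.

\begin{lemma}\label{lWitness}
At the end of the play, a neglected cell has a subspace $Z \subseteq W$ of dimension $s=\nu-t$ that is orthogonal to all moves in the cell. The set $Z\cap K\cap Q_1$ contains $s$ vectors spanning a parallelotope of volume at least $2^{-Ns}$.
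\end{lemma}

\begin{proof}
We have $\dim W=\nu-b\lfloor t/b\rfloor$, and only the last $t-b\lfloor t/b\rfloor$ moves can have a non-zero component in $W$. This gives $Z$.

Let $\z$ be a centred Gaussian vector in $Z$ with covariance $(\beta/\nu)\I$, where $\beta=2^{-N}/(8N^2)$. By Markov's inequality, $\|\z\|^2 \leq 8\beta \leq \tau_12^{-N}$ with probability at least $7/8$. With Lemma \ref{lGauss}, this shows that $\z \in K\cap Q_1$ with probability at least $5/8$.

The Chernoff bound gives $P[\chi^2_q \leq q/16] \leq (e/16)^{q/2}<1/2$ for $q \geq 1$. Hence, for each $q$-dimensional subspace of $Z$, some point of $Z\cap K\cap Q_1$ has a projection on this subspace of squared norm at least $\beta q/(16\nu)$. Apply this for $q=s,\ldots,1$, each time to the orthogonal complement in $Z$ of the points already chosen. By \eqref{eq:crude}, the squared volume obtained is at least
\begin{equation*}
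s!\left(\frac{\beta}{16\nu}\right)^s \geq \left(\frac{\beta\epsilon}{16e}\right)^s \geq 4^{-Ns}. \qedhere
\end{equation*}
\end{proof}

\subsection{The efficiency bound}

The last lemma converts a comparison in a $d$-dimensional image of $\Rbb^m$ into a bound on the efficiency.

\begin{lemma}\label{lExchange}
Let $\Lb$ be a $d \times m$ matrix, $1 \leq d \leq m$, and let $\g_1,\ldots,\g_d \in \Fc$ satisfy $\det^2(\Lb\g_1,\ldots,\Lb\g_d) \geq 1/2$. If $\Ss$ is saturated and $\|\Lb\f\|^2 \leq \theta$ for all $\f \in \Ss$, then $\eff(\Ss) \leq 4(2\theta m/d)^{d/m}$.
\end{lemma}

\begin{proof}
We may assume that $\M=\M(\Ss)$ is non-singular. Put $\G=\sum_i\g_i\g_i'$. The Cauchy-Binet formula gives $\det(\M+\G) \leq \binom{m+d}{m}\phi^m(\Ss^*) \leq 4^m\phi^m(\Ss^*)$. On the other hand,
\begin{equation*}
\frac{\det(\M+\G)}{\det\M} \geq \frac{\det(\Lb(\M+\G)\Lb')}{\det(\Lb\M\Lb')} \geq \frac{1/2}{(\theta m/d)^d}.
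\end{equation*}
For the first inequality, change the coordinates in $\Rbb^m$ and $\Rbb^d$ so that $\M=\I_m$ and $\Lb\Lb'=\I_d$, and use the interlacing of eigenvalues. For the second, use $\mathrm{tr}(\Lb\M\Lb') \leq \theta m$. Together, these bounds prove the claim.
\end{proof}

\begin{theorem}\label{tCore}
If \eqref{eq:par} holds and $m \leq T \leq (k+1-\delta)m$, then for each greedy rule there is a set $\Fc$ of at most $T+2m$ regressors on which its output has efficiency at most $4B_k^{-\epsilon/8}$.
\end{theorem}

\begin{proof}
Consider any play against the strategy above. Let $m_\ell \leq m$ be the total dimension of the cells of level $\ell$, and let $t_\ell$ be the number of moves made in them. We have $m_1=m$, and $m_{\ell+1} \geq t_\ell-3\epsilon m$ for $\ell \leq k$ by Lemma \ref{lCount}. If $m_\ell-t_\ell<2\epsilon m$ for all $\ell \leq k+1$, induction gives $t_\ell>(1-5\ell\epsilon)m$. Then
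\begin{equation*}
T \geq \sum_{\ell=1}^{k+1}t_\ell>\big(k+1-5\epsilon(k+1)^2\big)m=(k+1-\delta)m,
\end{equation*}
a contradiction. So we can fix a level $\ell$ with $m_\ell-t_\ell \geq 2\epsilon m$. The cells that are not neglected contribute at most $\epsilon m$ to this difference. Hence the subspaces $Z_C$ given by Lemma \ref{lWitness} for the neglected cells $C$ of level $\ell$ have total dimension $d \geq \epsilon m$.

For each such $C$, let $\pi_C$ be the composition of the maps $\Pb$ along the path from the root to $C$. Define
\begin{equation*}
\Lb\x=2^{N_\ell}\big(\mathrm{proj}_{Z_C}(\pi_C\x)\big)_C \in \bigoplus_C Z_C \cong \Rbb^d.
\end{equation*}
By the identities for $\Pb\Rb$, the map $\pi_C\iota_C$ is the identity, and $\pi_C\iota_H=0$ for every cell $H$ other than $C$, its ancestors and its descendants. As witnesses, take the images under $\iota_C$ of the vectors from Lemma \ref{lWitness}. They belong to the last offered set. Their images under $\Lb$ form a block diagonal matrix, so
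\begin{equation}\label{eq:big}
|\det(\Lb\g_1,\ldots,\Lb\g_d)| \geq 1.
\end{equation}

Next, let $\x_t=\iota_H(\y)$, where $\y$ is a move in a cell $H$ of level $a$. If $a \geq \ell$, then each $\pi_C\x_t$ is zero, or a move in $C$, or a vector in the span of the blocks of $C$. In all three cases it is orthogonal to $Z_C$, so $\Lb\x_t=\0$. If $a<\ell$, only descendants of $H$ contribute to $\Lb\x_t$. Apply the second claim of Lemma \ref{lShort} to $H$, and the first claim at the levels $a+1,\ldots,\ell-1$. By \eqref{eq:par}, $N_{a+1}+\cdots+N_\ell \leq 2N_{a+1}$ and $4^{2N_{a+1}} \leq B_a^{1/12}$. Therefore
\begin{equation}\label{eq:small}
\|\Lb\x_t\|^2 \leq B_a^{-1/3}\,4^{N_{a+1}+\cdots+N_\ell} \leq B_a^{-1/4} \leq B_k^{-1/4}.
\end{equation}

Lemma \ref{lShort} also gives $\|\Lb\| \leq 2^{N_1+\cdots+N_{k+1}}$, and the witnesses lie in the unit ball. So we can fix $\eta>0$, independently of the play, such that perturbations of size $\eta$ keep the squared determinant in \eqref{eq:big} above $1/2$ and all the squared norms $\|\Lb\x_t\|^2$ below $\theta=2B_k^{-1/4}$. Take the set $\Fc$ from Lemma \ref{lGame}. By Lemma \ref{lExchange} and \eqref{eq:crude}, each saturated subset of the selections has efficiency at most
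\begin{equation*}
4\big(4B_k^{-1/4}/\epsilon\big)^{d/m} \leq 4B_k^{-d/(8m)} \leq 4B_k^{-\epsilon/8}. \qedhere
\end{equation*}
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{tMain}
The best guarantee of a deterministic greedy rule has the following properties.
\begin{enumerate}
\item For each $k \geq 1$ and $\delta \in (0,1]$ there is $c>0$ such that \eqref{eq:stairs} holds for all sufficiently large $m$.
\item There is an absolute constant $c_0$ such that $\Ec(m,km) \leq 2^{-k}$ whenever $1 \leq k \leq \log^*m-\log^*(\log^*m)-c_0$.
\item For each fixed $\gamma \in (0,1/120]$, the least $T$ with $\Ec(m,T) \geq \gamma$ is $(1+o(1))\,m\log^*m$ as $m \to \infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The left-hand inequality is Theorem \ref{tRestart}. For the right-hand one, put
\begin{equation*}
B_1=\lfloor m^{1/(J+1)}\rfloor, \qquad B_{\ell+1}=\big\lfloor(\tfrac1{48}\log_2B_\ell)^{1/(J+1)}\big\rfloor.
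\end{equation*}
As $m \to \infty$, we have $\ln B_\ell \sim L_\ell(m)/(J+1)$ for each $\ell \leq k+1$. So \eqref{eq:par} holds for large $m$, and Theorem \ref{tCore} gives the claim with $c=\epsilon/(9(J+1))$.

2. Take $\delta=1$, so that $J=25(k+1)^4$. Put $B_{k+1}=(34J)^{24}$ and $B_\ell=2^{48N_{\ell+1}}$ for $\ell \leq k$. Then $\ln(N_\ell^2) \leq 96(J+1)N_{\ell+1} \leq N_{\ell+1}^2$, which implies
\begin{equation*}
\log^*N_1 \leq k+\log^*(N_{k+1}^2) \leq k+\log^*k+O(1).
\end{equation*}
For a large enough $c_0$ this is less than $\log^*m$, and so $N_1 \leq m$. Theorem \ref{tCore} gives $\Ec(m,km) \leq 4\cdot2^{-6\epsilon N_{k+1}} \leq 2^{-k}$.

3. By Theorem \ref{tRestart}, $(1+\log^*m)m$ selections suffice. The largest $k$ allowed in part 2 is $(1-o(1))\log^*m$, and it satisfies $2^{-k}<\gamma$ for large $m$.
\end{proof}

\section{Variants and extensions}

\subsection{Exchange algorithms}

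An iteration of Fedorov's exchange algorithm \cite{Fedorov} scores each candidate by the best determinant obtainable by exchanging it into the current subset. The method of \cite{OK} adds the candidate with the largest leverage and then deletes a regressor. In both cases an iteration is one selection, and deletions cost nothing in our model. If such an algorithm is initiated by a deterministic greedy rule, Theorem \ref{tMain} applies with $T$ equal to the number of initial selections plus the number of iterations.

\subsection{Approximate designs}

Let $\xi$ be a probability measure on a set of regressors whose best saturated subset is $\Ss$. By the Cauchy-Binet formula,
\begin{equation*}
m\,{\det}^{1/m}\Big(\sum_{\f}\xi(\f)\f\f'\Big) \leq \frac{m}{(m!)^{1/m}}\,\phi(\Ss) \leq e\,\phi(\Ss).
\end{equation*}
For the $D$-optimal approximate design on $\Fc$, the left-hand side is at least $\phi(\Ss^*)$. Therefore our upper bounds on the efficiency, multiplied by $e$, hold for all approximate designs supported on the selected regressors.

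In particular, consider a deterministic vertex-direction method with a greedy initiation, such as the ellipsoid algorithms in Chapter 3 of \cite{Todd} started by the KYM with deterministic directions. In the worst case it needs $(1-o(1))\,m\log^*m$ selections to reach any fixed positive efficiency. This remains true with away steps, and with an exact optimization of the weights after each selection.

\section{Discussion}

Among deterministic greedy rules with $m$ selections, the two methods recommended in \cite{HR} have the best possible worst-case efficiency. With $km$ selections, for a fixed $k$, restarting the Galil-Kiefer method is optimal up to the exponent $c$ in \eqref{eq:stairs}. For a small constant efficiency, it uses an asymptotically minimal number of selections. The constants in the main lower bound are very large, so this bound limits what can be proved in general and does not predict the behaviour in practical dimensions.
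\bigskip

We have not determined the best exponent $c$. For a randomized heuristic, our bad set depends on the random numbers, and a bound on the expected efficiency for a fixed $\Fc$ remains open. Finally, methods that use an aggregate of all regressors, such as leverage sampling based on $\M(\Fc)$, lie outside the model. A method that guarantees a constant efficiency with $O(m)$ selections must therefore use randomization, or information about regressors that it has not selected.

\begin{thebibliography}{99}
\bibitem{BH} U. Betke, M. Henk. Approximating the volume of convex bodies. \emph{Discrete Comput. Geom.} 10 (1993), 15--21.
\bibitem{BNR} A. Borodin, M. N. Nielsen, C. Rackoff. (Incremental) priority algorithms. \emph{Algorithmica} 37 (2003), 295--326.
\bibitem{CM} A. \c{C}ivril, M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. \emph{Theoret. Comput. Sci.} 410 (2009), 4801--4811.
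\bibitem{DI} S. Davis, R. Impagliazzo. Models of greedy algorithms for graph problems. \emph{Algorithmica} 54 (2009), 269--317.
\bibitem{DEFM} M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. \emph{Proc. SODA} 2015; arXiv:1406.3512.
\bibitem{DR} A. Dvoretzky, C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. \emph{Proc. Natl. Acad. Sci. USA} 36 (1950), 192--197.
\bibitem{Fedorov} V. V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem{GK} Z. Galil, J. Kiefer. Time- and space-saving computer methods, related to Mitchell's DETMAX, for finding D-optimum designs. \emph{Technometrics} 22 (1980), 301--313.
\bibitem{HR} R. Harman, S. Rosa. On greedy heuristics for computing D-efficient saturated subsets. arXiv:1905.07647, 2019.
\bibitem{KY} P. Kumar, E. A. Yildirim. Minimum-volume enclosing ellipsoids and core sets. \emph{J. Optim. Theory Appl.} 126 (2005), 1--21.
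\bibitem{Nikolov} A. Nikolov. Randomized rounding for the largest simplex problem. \emph{Proc. STOC} 2015; arXiv:1412.0036.
\bibitem{OK} A. Osinsky, I. Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418, 2026.
\bibitem{Todd} M. J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\end{thebibliography}

\end{document}
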